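# The Number of Fresh Assumptions Needed to Split Flat ABA Frameworks under Stable Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting evaluates an assumption-based argumentation framework (ABAF) in two stages, a bottom followed by a top. If the bottom uses $k$ assumptions that the top can attack, the existing method adds $k$ fresh assumptions to guess their status. We ask how many are needed, for finite flat ABAFs under stable semantics. If rules may be rewritten freely and a stable extension exists, the answer is exactly $\lceil\log_2 h\rceil$, where $h$ is the length of the longest chain among the bottom parts of the stable extensions. With near-linear size, $\lceil\log_2(k+1)\rceil$ fresh assumptions always suffice, and this is optimal in the worst case. Using fewer can be expensive even when $h=1$. Unconditionally, a budget of $t$ fresh assumptions can force size $2^{\Omega((k/2^t)^{1/8})}$. For each fixed $k\ge1$, one fresh assumption can be saved at polynomial cost on all instances with $h=1$ if and only if propositional Craig interpolants have polynomial-size circuits.

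## 1 Introduction

In Assumption-Based Argumentation (ABA) (Bondarenko et al. 1997), a debate is described by assumptions, their contraries, and inference rules. Assumptions and rules play different computational roles. Once the assumptions are chosen, everything else follows by forward chaining. Thus the assumptions determine the search space. They are also the nodes of the graph obtained when an ABA framework (ABAF) is instantiated as a framework with collective attacks (SETAF).

Splitting (Lifschitz and Turner 1994; Baumann 2011) divides this search between a *bottom* and a *top*, where the bottom does not depend on the top. Buraglio, Dvořák and Woltran (2026) developed splitting for ABA knowledge bases. For stable semantics they also treat *$k$-splittings*, whose bottom uses $k$ assumptions that can be attacked from the top. Following the method of Baumann et al. (2012) for Dung's frameworks (AFs), they give each of these *vulnerabilities* a fresh opponent, so that the bottom can guess its status.

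A cut that the knowledge base does not offer is therefore obtained at the price of fresh assumptions. This suggests a question: *how many fresh assumptions are needed to make a knowledge base split at a prescribed place?* For AFs, one per vulnerability turns out to be optimal in the worst case. On the knowledge base, exponentially fewer suffice.

All our results concern finite flat ABAFs under stable semantics. Auxiliary sentences other than assumptions are permitted, and count towards the size. The contributions are the following.

- If size is unrestricted and a stable extension exists, the minimum number of fresh assumptions is exactly $\lceil\log h\rceil$. Here $h$ is the length of the longest chain among the bottom parts of the stable extensions (Section 3).
- Every $k$-splitting of an ABAF of size $n$ can be made a proper splitting with $\lceil\log(k+1)\rceil$ fresh assumptions and size $O(n+k\log(k+1))$. This number is optimal in the worst case for every $k$ (Section 4).
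- The second bound is hard to improve even on instances with $h=1$, which in principle need no fresh assumption. Polynomial size can require $\log k-O(\log\log k)$ of them, unconditionally. For fixed $k\geq 1$, saving a single one at polynomial cost on all such instances is equivalent to the existence of polynomial-size Craig interpolants (Section 5).
- The exponential saving depends on working with the knowledge base. In the worst case, AFs need $k$ fresh arguments and polynomial-size SETAFs need $\Omega(k/\log k)$ (Section 6).

Section 7 discusses related work and Section 8 concludes. Proofs not given in the text are in the appendix.

## 2 Preliminaries

Logarithms are binary. For a family of sets $\mathcal F$, let $\mathcal F|_U=\{X\cap U\mid X\in\mathcal F\}$. The *height* of $\mathcal F$ is the largest number of its members that form a chain under $\subsetneq$.

**Assumption-Based Argumentation.** An ABAF $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ consists of a finite set $\mathcal L$ of sentences, a set $\mathcal R$ of rules $p\gets p_1,\dots,p_n$, a set $\mathcal A\subseteq\mathcal L$ of assumptions, and a contrary $\overline a\in\mathcal L\setminus\mathcal A$ for each $a\in\mathcal A$. All ABAFs are *flat*: no assumption is the head of a rule. The size $\|D\|$ is $|\mathcal L|$ plus the total length of the rules.

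For $E\subseteq\mathcal A$, let $Th_D(E)$ be the closure of $E$ under the rules. The set $E$ is *stable at* $a\in\mathcal A$ if
$$a\in E\iff \overline a\notin Th_D(E).$$
It is a *stable extension*, written $E\in stb(D)$, if it is stable at every assumption. We express this through two monotone Boolean functions of $E$:

- $\mathit{full}_D(E)$ holds if each $a\in\mathcal A$ satisfies $a\in E$ or $\overline a\in Th_D(E)$;
- $\mathit{clash}_D(E)$ holds if some $a\in E$ satisfies $\overline a\in Th_D(E)$.

Then $E$ is stable iff $\mathit{full}_D(E)$ holds and $\mathit{clash}_D(E)$ does not. Considering any $a\in E'\setminus E$ shows that
$$\mathit{full}_D(E)\text{ and }E\subsetneq E'\quad\text{imply}\quad\mathit{clash}_D(E').\tag{1}$$
In particular, $stb(D)$ is an antichain.

**Splitting of ABAFs.** We use the notions of Buraglio, Dvořák and Woltran (2026). Let $S\subseteq\mathcal L$ satisfy $a\in S\Leftrightarrow\overline a\in S$ for all $a\in\mathcal A$, and let $\mathcal R_1$ be the set of rules with head in $S$.

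If all bodies of $\mathcal R_1$ lie in $S$, then $S$ is a *splitting set*. Its *bottom* is the ABAF with sentences $S$, rules $\mathcal R_1$ and assumptions $S\cap\mathcal A$.

If all these bodies lie in $S\cup\mathcal A$, then $S$ is a *quasi-splitting*. An assumption $b\notin S$ occurring in a body of $\mathcal R_1$ is a *vulnerability* if $\overline b$ is the head of a rule. With $k$ vulnerabilities, $S$ is a *$k$-splitting*. We write $V$ for the set of vulnerabilities, $W=S\cap\mathcal A$, and $U_S=W\cup V$ for the set of bottom assumptions.

Any other assumption in a body of $\mathcal R_1$ is unattacked, and so belongs to every stable extension. Let $\mathcal R_1^-$ result from deleting these assumptions from the bodies. Call $X\subseteq U_S$ a *candidate* if it is stable at every $a\in W$ with respect to $\mathcal R_1^-$. Only $\mathcal R_1$ derives sentences of $S$, so every member of $stb(D)|_{U_S}$ is a candidate.

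Parametrised splitting generates the candidates by adding to $\mathcal R_1^-$, for each $b\in V$, a fresh assumption $b'$ and the rules $\overline b\gets b'$ and $\overline{b'}\gets b$.

**Circuits.** Circuits have binary AND and OR gates, NOT gates and constants. Their size counts inputs and gates. A circuit without NOT gates is *monotone*.

**Observation 1.** *A monotone circuit can be written as a set of rules of linear size. Conversely, $\mathit{full}_D$ and $\mathit{clash}_D$ are definable by rules of size $O(\|D\|)$ and have monotone circuits of size $O(\|D\|^2)$.*

We use two results from circuit complexity.

**Fact 1** (Beals, Nishino and Tanaka 1998). *For each $k\ge1$ one can construct, in polynomial time, a circuit of size $O(k\log(k+1))$ with $\lceil\log(k+1)\rceil$ NOT gates that maps $(x_1,\dots,x_k)$ to $(\neg x_1,\dots,\neg x_k)$.*

**Fact 2** (Alon and Boppana 1987; for this form see also Krajíček 1997). *Let $\omega=\lfloor\sqrt v\rfloor$. A monotone circuit on the edges of a $v$-vertex graph that accepts all $\omega$-cliques and rejects all $(\omega-1)$-colourable graphs has size $2^{\Omega(v^{1/4})}$.*

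## 3 Splitting after Rewriting

We first say what it means to make an ABAF split at a given place. We place no restriction on how the rules are changed, so that lower bounds apply to every method of changing them.

**Definition 1.** Let $D$ be an ABAF and $U\subseteq\mathcal A$. A *$U$-rewriting* of $D$ is an ABAF $D'$ with assumptions $\mathcal A\uplus H$ such that

1. $stb(D')|_{\mathcal A}=stb(D)$, and
2. $D'$ has a splitting set $S'$ with $S'\cap\mathcal A=U$.

The members of $H$ are the *fresh assumptions*. They may lie on either side of the splitting. We write $h(D,U)$ for the height of $stb(D)|_U$. The *height of a quasi-splitting* $S$ is $h(D,U_S)$.

**Example 1.** Let $D_k$ have assumptions $b_i,c_i$ for $1\le i\le k$, and rules
$$\overline{b_i}\gets c_i\qquad \overline{c_i}\gets b_i\qquad s\gets b_1,\dots,b_k.$$
Then $S=\{s\}$ is a $k$-splitting with $U_S=V=\{b_1,\dots,b_k\}$. Since $stb(D_k)|_V=2^V$, its height is $k+1$.

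Whatever happens in the top, the bottom must offer every set that occurs as the bottom part of a stable extension. We isolate this requirement.

**Definition 2.** An ABAF $B$ with assumptions $U\uplus H$ *covers* a family $\mathcal F\subseteq2^U$ if $\mathcal F\subseteq stb(B)|_U$. Again the members of $H$ are called fresh.

A cover may produce unwanted sets, which have to be discarded. Constraints are usually encoded by further fresh assumptions. The next lemma lets existing assumptions do this work.

**Lemma 1.** *Let $D$ be an ABAF, $G\subseteq\mathcal A$ and $p,q\in\mathcal L$. Give each $a\in G$ a new contrary $a^*$, with rules*
$$a^*\gets\overline a,p\qquad a^*\gets a,\overline a\qquad a^*\gets a,q,$$
*where $\overline a$ is the old contrary. A set $E$ is stable in the resulting ABAF iff $E\in stb(D)$ and*

- *if $G\not\subseteq E$, then $p\in Th_D(E)$;*
- *if $G\cap E\neq\emptyset$, then $q\notin Th_D(E)$.*

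One of the two constraints is lost when all or none of $G$ is accepted. Applying the lemma on both sides of the cut closes this gap, and shows that rewriting and covering are the same problem.

**Proposition 1.** *Let $D$ be an ABAF and $U\subseteq\mathcal A$.*

1. *The bottom of any $U$-rewriting of $D$ covers $stb(D)|_U$.*
2. *If $B$ covers $stb(D)|_U$ with $t$ fresh assumptions, then $D$ has a $U$-rewriting with at most $t$ fresh assumptions and size $O(\|B\|+\|D\|)$.*

*Proof.* (1.) Let $E'$ be stable in the rewriting. Sentences of $S'$ are derived only by bottom rules from bottom assumptions, and $S'$ contains the contraries of its assumptions. Hence $E'\cap S'$ is stable in the bottom.

(2.) If $stb(D)=\emptyset$, then $\mathcal A\ne\emptyset$. The ABAF with distinct contraries and the rules $\overline a\gets a$ for $a\in\mathcal A$ is then a $U$-rewriting. So assume $stb(D)\ne\emptyset$.

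Rename sentences so that $B$ and $D$ share only $U$, and let $T=\mathcal A\setminus U$. We write a set of assumptions as $Z\cup Y$ with $Z\subseteq U\cup H$ and $Y\subseteq T$, and put $X=Z\cap U$.

Take the union of $B$ and $D$, with the contraries of $U\cup H$ taken from $B$ and those of $T$ from $D$. Using Observation 1 and private auxiliary sentences, add rules for four sentences:

| sentence | is derived iff |
|---|---|
| $p_1$ | $\mathit{full}_D(X\cup T)$ |
| $q_1$ | $\mathit{clash}_D(X)$ |
| $p_2$ | $\mathit{full}_D(X\cup Y)$ |
| $q_2$ | $\mathit{clash}_D(X\cup Y)$ |

The definitions of $p_1$ and $q_1$ do not mention $T$. For $p_1$ we delete the members of $T$ from all bodies, and for $q_1$ we delete the rules that contain them.

Obtain $D'$ by applying Lemma 1 to $(U\cup H,p_1,q_1)$ and then to $(T,p_2,q_2)$. Let $S'$ consist of the sentences of $B$, those used to define $p_1$ and $q_1$, and the new contraries of $U\cup H$. This is a splitting set with $S'\cap\mathcal A=U$. We claim that
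$$Z\cup Y\in stb(D')\iff Z\in stb(B)\text{ and }X\cup Y\in stb(D).\tag{2}$$
Since $B$ is a cover, (2) implies the statement.

Suppose the right-hand side holds. Then $Z\cup Y$ is stable before Lemma 1 is applied. By monotonicity it derives $p_1$ and $p_2$, and neither $q_1$ nor $q_2$. So it is stable in $D'$.

Conversely, let $Z\cup Y\in stb(D')$. Lemma 1 gives $Z\in stb(B)$. We first show that
$$\mathit{full}_D(X\cup T)\text{ holds and }\mathit{clash}_D(X)\text{ does not.}\tag{3}$$
If $Z\notin\{\emptyset,U\cup H\}$, this is given by Lemma 1. Otherwise $Z$ is the only stable extension of $B$, because $stb(B)$ is an antichain. As $B$ covers the nonempty family $stb(D)|_U$, some $E\in stb(D)$ satisfies $X\subseteq E\subseteq X\cup T$. Monotonicity again gives (3).

Now $\mathit{full}_D(X\cup Y)$ holds, by Lemma 1 if $Y\ne T$ and by (3) if $Y=T$. Likewise $\mathit{clash}_D(X\cup Y)$ fails, by Lemma 1 if $Y\neq\emptyset$ and by (3) if $Y=\emptyset$. Thus $X\cup Y\in stb(D)$. ∎

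It remains to see which families can be covered. We attach to each set a binary tag, in the manner of Berger's (1961) codes.

**Lemma 2.** *Every nonempty $\mathcal F\subseteq2^U$ of height at most $2^t$ is covered by an ABAF $B_{\mathcal F}$ with $t$ fresh assumptions, in which every rule derives a contrary from a set of assumptions.*

*Proof.* For $X\in\mathcal F$, let $d(X)<2^t$ be the largest length of a chain of proper supersets of $X$ in $\mathcal F$. Let $Z_X$ be $X$ together with the subset of $H$ that encodes $d(X)$ in binary.

The sets $Z_X$ form an antichain. Indeed, if $Z_X\subseteq Z_{X'}$ and $X\ne X'$, then $X\subsetneq X'$ gives $d(X)>d(X')$, while inclusion of the encodings gives $d(X)\le d(X')$.

Use distinct contraries, and take the rules $\overline a\gets Z_X$ for all $X\in\mathcal F$ and $a\in(U\cup H)\setminus Z_X$. From $Z_X$ only the rules with body $Z_X$ fire, so $Z_X$ is stable. ∎

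**Theorem 1.** *Let $D$ be an ABAF with $stb(D)\neq\emptyset$, and let $U\subseteq\mathcal A$. The minimum number of fresh assumptions in a $U$-rewriting of $D$ is $\lceil\log h(D,U)\rceil$.*

*Proof.* The upper bound follows from Lemma 2 and Proposition 1. For the lower bound, let $B$ cover $stb(D)|_U$ with fresh assumptions $H$. Take a longest chain $X_1\subsetneq\dots\subsetneq X_h$ in $stb(D)|_U$, and sets $\tau_i\subseteq H$ with $X_i\cup\tau_i\in stb(B)$. Since $stb(B)$ is an antichain, the $\tau_i$ are distinct. Hence $2^{|H|}\ge h$. ∎

## 4 Parametrised Splitting with Few Fresh Assumptions

The rewriting of Theorem 1 lists the bottom parts of all stable extensions, so it is of no help in finding them. We now give a small rewriting that is computed from the syntax alone. The idea is to let the vulnerabilities share their opponents.

**Example 2.** Let $V=\{b_1,b_2,b_3\}$, $H=\{g_1,g_2\}$ and $M=V\cup\{g_1\}$. For all distinct $x,y\in M$, take the rules
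$$\overline x\gets M\setminus\{x\}\qquad \overline x\gets y,g_2\qquad\overline{g_2}\gets x,y.$$
The stable extensions are $\{b_1,b_2,b_3\}$, the three sets $\{b_i,b_j,g_1\}$, the three sets $\{b_i,g_2\}$, and $\{g_1,g_2\}$. So two fresh assumptions generate every subset of $V$ exactly once.

**Lemma 3.** *Let $|V|=k\ge1$. There is an ABAF $G_V$ of size $O(k\log(k+1))$, with assumptions $V\uplus H$ and $|H|=\lceil\log(k+1)\rceil$, such that each $X\subseteq V$ is the restriction to $V$ of exactly one stable extension.*

*Proof.* Take the circuit of Fact 1 with inputs $V$, and let $H$ be its set of NOT gates. Write the other gates as rules. For each $g\in H$ with input $e$, add $\overline g\gets e$. For each $b\in V$, add $\overline b\gets o_b$, where $o_b$ is the output that computes $\neg b$.

Fix $X\subseteq V$. Stability at $g\in H$ says that $g$ is accepted iff its input is not derived. By induction along a topological order of the circuit, exactly one $\tau\subseteq H$ makes $X\cup\tau$ stable at all members of $H$. For this $\tau$, the derived gates are those that evaluate to 1 on $X$. In particular, $\overline b$ is derived iff $b\notin X$. So $X\cup\tau$ is also stable at all members of $V$. ∎

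**Theorem 2.** *Let $k\ge1$.*

1. *Given an ABAF $D$ and a $k$-splitting $S$, one can compute in polynomial time a $U_S$-rewriting with $\lceil\log(k+1)\rceil$ fresh assumptions and size $O(\|D\|+k\log(k+1))$. Its stable extensions correspond one-to-one to those of $D$.*
2. *There is an ABAF with a $k$-splitting $S$ that has no $U_S$-rewriting, of any size, with fewer fresh assumptions.*

*Proof.* (1.) Let $B$ have assumptions $W\cup V\cup H$, and the rules of $\mathcal R_1^-$ and $G_V$. Stability at $W$ is decided by $\mathcal R_1^-$ alone, and stability at $V\cup H$ by $G_V$ alone. So $B$ has exactly one stable extension for each candidate. Apply the construction of Proposition 1. The correspondence is one-to-one by (2).

We need not test whether $stb(D)=\emptyset$. The proof of (2) used nonemptiness only when $\emptyset$ or $U_S\cup H$ is stable in $B$. This does not happen here: $stb(G_V)$ is an antichain with at least two members, so it contains neither $\emptyset$ nor $V\cup H$.

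(2.) Apply Theorem 1 to Example 1. ∎

The framework $B$ can also be used directly in the existing parametrised splitting procedure. It generates the same candidates as the bottom with $k$ opponents, and the test $b'\in E$ in the modification of the top becomes $b\notin E$. In that use no rule of the top is copied.

Moreover, $G_U$ covers every family of subsets of $U$. Hence any ABAF can be made to split at any nonempty $U\subseteq\mathcal A$ with $\lceil\log(|U|+1)\rceil$ fresh assumptions and near-linear size.

## 5 The Cost of Saving Fresh Assumptions

Theorem 1 is optimal on each instance, while Theorem 2 is small. To see whether both can be had at once, we look at splittings of height 1, where the two bounds are furthest apart. We build families that contain no long chain, but which a small ABAF cannot tell apart from one.

**Definition 3.** Let $\mathcal P,\mathcal N$ be nonempty families of subsets of $\{1,\dots,\ell\}$, and let $m\ge1$. Let $U$ consist of $m$ disjoint copies of $\{1,\dots,\ell\}$, called *blocks*, and $m$ *flags* $f_1,\dots,f_m$. For $w=(w_1,\dots,w_m)$ and $0\le j\le m$, let $X(w,j)\subseteq U$ contain $w_i$ in the $i$-th block for each $i$, together with $f_1,\dots,f_j$. The *staircase* is
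$$\Sigma_m(\mathcal P,\mathcal N)=\{X(w,j)\mid 0\le j\le m,\ \ w_1,\dots,w_j\in\mathcal N,\ \ w_{j+1},\dots,w_m\in\mathcal P\}.$$

**Observation 2.** *If $\mathcal P$ and $\mathcal N$ are antichains and no member of $\mathcal P$ is contained in a member of $\mathcal N$, then the staircase has height 1.*

Indeed, $X(w,j)\subseteq X(w',j')$ forces $j\le j'$, and $j<j'$ is excluded by block $j+1$. So $j=j'$, and then $w=w'$.

The flags alone form a chain of length $m+1$. The next proposition says that a cover with too few fresh assumptions for this chain must be able to distinguish $\mathcal P$ from $\mathcal N$.

**Proposition 2.** *If $B$ covers $\Sigma_m(\mathcal P,\mathcal N)$ with $t$ fresh assumptions and $2^t\le m$, then some monotone circuit of size $O(\|B\|^8)$ accepts all of $\mathcal P$ and rejects all of $\mathcal N$.*

*Proof.* For $1\le j\le m$, $\tau\subseteq H$ and fixed contents $w_i$ of the blocks $i\ne j$, consider the function
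$$g(x)=\mathit{clash}_B\big(X((w_1,\dots,w_{j-1},x,w_{j+1},\dots,w_m),j)\cup\tau\big).$$
Let $\mathcal G$ be the finite set of all these functions. By Observation 1, each has a monotone circuit of size $O(\|B\|^2)$. Put $\varepsilon=1/m^2$.

*Step 1: for all distributions $\mu$ on $\mathcal P$ and $\nu$ on $\mathcal N$, some $g\in\mathcal G$ satisfies $\mathbb E_\mu g-\mathbb E_\nu g\ge\varepsilon$.*

For $X\subseteq U$, let $\Phi(X)$ be the number of $\tau\subseteq H$ for which $\mathit{clash}_B(X\cup\tau)$ holds. Let $X$ belong to the staircase. Then $X\cup\tau$ is stable for some $\tau$. This $\tau$ is not counted by $\Phi(X)$, but by (1) it is counted by $\Phi(X')$ for every $X'\supsetneq X$. As $\mathit{clash}_B$ is monotone, we get
$$\Phi(X)\le2^t-1\qquad\text{and}\qquad\Phi(X')\ge\Phi(X)+1\quad\text{for }X\subsetneq X'\subseteq U.\tag{4}$$

Let $\lambda_j$ be the distribution that draws $w_1,\dots,w_j$ from $\nu$ and the other blocks from $\mu$, all independently. Define
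$$\varphi_j=\mathbb E_{w\sim\lambda_j}\Phi(X(w,j))\quad(0\le j\le m),\qquad \psi_j=\mathbb E_{w\sim\lambda_{j-1}}\Phi(X(w,j))\quad(1\le j\le m).$$
By (4), $\psi_j\ge\varphi_{j-1}+1$ and $\varphi_m\le m-1$. Therefore
$$\sum_{j=1}^m(\psi_j-\varphi_j)\ \ge\ m+\varphi_0-\varphi_m\ \ge\ 1.$$

The distributions $\lambda_{j-1}$ and $\lambda_j$ differ only in block $j$, which the first draws from $\mu$ and the second from $\nu$. Expanding $\Phi$, the left-hand side is thus a sum of $m2^t\le m^2$ terms, one for each pair $(j,\tau)$. Each term is an average, over the other blocks, of values $\mathbb E_\mu g-\mathbb E_\nu g$ with $g\in\mathcal G$. One of these values is at least $\varepsilon$.

*Step 2: from advantage to separation.*

Consider the zero-sum game in which one player picks $(x,y)\in\mathcal P\times\mathcal N$, and the other picks $g\in\mathcal G$ and receives $g(x)-g(y)$. The expected payoff against a distribution on pairs depends only on its two marginals. By Step 1 and the minimax theorem, there is a distribution $\gamma$ on $\mathcal G$ whose mean $\hat g$ satisfies $\hat g(x)-\hat g(y)\ge\varepsilon$ for all pairs $(x,y)$. So for some $\theta$ we have $\hat g\ge\theta+\varepsilon/2$ on $\mathcal P$ and $\hat g\le\theta-\varepsilon/2$ on $\mathcal N$.

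Draw $n=2m^4(\ell+1)$ functions independently from $\gamma$, and accept an input iff their average exceeds $\theta$. By Hoeffding's inequality, a given member of $\mathcal P\cup\mathcal N$ is misclassified with probability at most $e^{-n\varepsilon^2/2}=e^{-(\ell+1)}$. There are at most $2^\ell$ members, so some draw classifies all of them correctly.

A threshold of $n$ bits has a monotone circuit of size $O(n^2)$. Since $\|B\|\ge|U|=m(\ell+1)$, we have $n\le2\|B\|^4$. The total size is $O(n\|B\|^2+n^2)=O(\|B\|^8)$. ∎

To realise staircases by small ABAFs we use the usual guess-and-check encoding.

**Lemma 4.** *For every circuit $C$ there is an ABAF $D_C$ of size $O(|C|)$ with the following properties. For each input $z$ it has assumptions $z,z'$, whose contraries are derived only by $\overline z\gets z'$ and $\overline{z'}\gets z$. Its stable extensions are the sets $\{z\mid\alpha(z)=1\}\cup\{z'\mid\alpha(z)=0\}$ for the satisfying assignments $\alpha$ of $C$.*

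The first consequence needs no complexity-theoretic hypothesis.

**Theorem 3.** *There are constants $c,\delta>0$ such that the following holds for all integers $k,t\geq 0$ with $k/2^t\ge c$. Some ABAF $D$ of size $O(k^2)$ has a quasi-splitting $S$, with at most $k$ vulnerabilities, such that:*

1. *$S$ has height 1, so $D$ has a $U_S$-rewriting without fresh assumptions;*
2. *every $U_S$-rewriting of $D$ with at most $t$ fresh assumptions has size at least $2^{\delta(k/2^t)^{1/8}}$.*

*Proof.* Let $m=2^t$, and let $v$ be the largest integer with $m(\binom v2+1)\le k$. For large $c$ we have $v\ge\sqrt{k/m}$. Put $\ell=\binom v2$ and $\omega=\lfloor\sqrt v\rfloor$.

Identify graphs on $v$ vertices with their edge sets. Let $\mathcal P$ consist of the $\omega$-cliques, and $\mathcal N$ of the complete $(\omega-1)$-partite graphs with nonempty parts. The members of $\mathcal P$ have equal size, and those of $\mathcal N$ are maximal graphs without an $\omega$-clique. By Observation 2, $\Sigma=\Sigma_m(\mathcal P,\mathcal N)$ has height 1.

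Let $C$ check that a set $X\subseteq U$ belongs to $\Sigma$, given a vertex set or a colouring for each block as a certificate. This takes size $O(mv^3)=O(k^2)$. Let $D$ be $D_C$ with a new sentence $s$ and the rule $s\gets U$. Then $S=\{s\}$ is a quasi-splitting with $U_S=V=U$, and $stb(D)|_U=\Sigma$. Theorem 1 gives (1.).

Let $B$ be the bottom of a rewriting with at most $t$ fresh assumptions. By Propositions 1 and 2, a monotone circuit of size $O(\|B\|^8)$ accepts $\mathcal P$ and rejects $\mathcal N$. Every $(\omega-1)$-colourable graph is contained in a member of $\mathcal N$, so it is rejected too. Fact 2 gives $\|B\|\ge2^{\Omega(v^{1/4})}$, which is (2.). ∎

Thus any method that yields polynomial size on all instances of height 1 with at most $k$ vulnerabilities must sometimes use $\log k-8\log\log k-O(1)$ fresh assumptions.

For fixed $k$, the question whether anything at all can be saved turns out to be a classical open problem. A circuit $C(x,y)$ *defines* the set $\{x\mid\exists y\ C(x,y)=1\}$.

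**Definition 4.** *Polynomial interpolation* is the following statement. Whenever circuits $C_0(x,y)$ and $C_1(x,z)$ define disjoint sets, some circuit $I(x)$ of size polynomial in $|C_0|+|C_1|$ accepts the first set and rejects the second.

This is the circuit form of the statement that propositional Craig interpolants have polynomial-size circuits. It follows from $\mathrm{NP}\subseteq\mathrm{P/poly}$, and it implies $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$ (Mundici 1984). It would give polynomial-size circuits for factoring, and is believed to be false.

**Theorem 4.** *For each fixed $k\ge1$, the following are equivalent. Polynomials may depend on $k$.*

1. *Polynomial interpolation holds.*
2. *Every ABAF $D$ with a $k$-splitting $S$ of height $h\ge1$ has a $U_S$-rewriting of size polynomial in $\|D\|$ with $\lceil\log h\rceil$ fresh assumptions.*
3. *Every ABAF $D$ with a $k$-splitting $S$ of height 1 has a $U_S$-rewriting of size polynomial in $\|D\|$ with fewer than $\lceil\log(k+1)\rceil$ fresh assumptions.*

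*Proof.* (1 ⇒ 2). For $Y\subseteq V$, let
$$L_Y=\{X\subseteq W\mid X\cup Y\in stb(D)|_{U_S}\}.$$
By Observation 1, $L_Y$ is defined by a circuit of size $O(\|D\|^2)$.

Consider a chain $Y_0\subsetneq\dots\subsetneq Y_h$ of subsets of $V$. As the height is $h$, the sets $L_{Y_0},\dots,L_{Y_h}$ have empty intersection. For $i=0,\dots,h$ in turn, let $I_i$ be an interpolant that accepts $L_{Y_i}$ and rejects
$$I_0\cap\dots\cap I_{i-1}\cap L_{Y_{i+1}}\cap\dots\cap L_{Y_h}.$$
Here a circuit is identified with the set it accepts. Replacing $L_{Y_i}$ by $I_i$ keeps the intersection empty, so each step is possible and $I_0\cap\dots\cap I_h=\emptyset$. There are at most $k+1$ steps, so all sizes are polynomial.

Let $Q_Y$ be the conjunction of the interpolants obtained for $Y$, over all such chains containing $Y$. An empty conjunction is true. For $X\subseteq W$, put $\mathcal F_X=\{Y\subseteq V\mid Q_Y(X)=1\}$. Then $\mathcal F_X$ has height at most $h$, and it contains every $Y$ with $X\in L_Y$.

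There are at most $2^{2^k}$ nonempty families $\mathcal F\subseteq2^V$ of height at most $h$. For each of them, the condition $\mathcal F_X=\mathcal F$ has a polynomial-size circuit in $X$. Push its negations to the inputs, replace each $\neg a$ by the sentence $\overline a$, and write the result as rules for a new sentence $g_{\mathcal F}$.

Let $B$ consist of $\mathcal R_1^-$, these rules, and the rules of each $B_{\mathcal F}$ from Lemma 2 with $g_{\mathcal F}$ added to their bodies. All the $B_{\mathcal F}$ use the same set $H$ of $\lceil\log h\rceil$ fresh assumptions and the same contraries.

Let $X\in L_Y$, and choose $\tau\subseteq H$ such that $Y\cup\tau$ is stable in $B_{\mathcal F_X}$. Since $X\cup Y$ is a candidate, $X\cup Y\cup\tau$ is stable in $B$ at each $a\in W$. So $\overline a$ is derived exactly when $a\notin X$, and $g_{\mathcal F_X}$ is the only sentence $g_{\mathcal F}$ that is derived. Hence the set is also stable at $V\cup H$. Thus $B$ covers $stb(D)|_{U_S}$, and Proposition 1 applies.

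(2 ⇒ 3) holds because $\lceil\log1\rceil=0<\lceil\log(k+1)\rceil$.

(3 ⇒ 1). Let $C_0,C_1$ define disjoint sets $L_0,L_1\subseteq\{0,1\}^n$. We may assume that both are nonempty. Encode $x\in\{0,1\}^n$ by the set of the $n$ literals it makes true. Let $\mathcal P$ and $\mathcal N$ be the encodings of $L_0$ and $L_1$, so that $\ell=2n$. By Observation 2, $\Sigma_k(\mathcal P,\mathcal N)$ has height 1.

Let $C$ have as inputs $x^1,\dots,x^k\in\{0,1\}^n$, flags $f_1,\dots,f_k$, and certificates. It checks that, for some $j$, the true flags are $f_1,\dots,f_j$ and the certificates witness $x^1,\dots,x^j\in L_1$ and $x^{j+1},\dots,x^k\in L_0$.

Let $D$ be $D_C$ with the additional rule $s\gets f_1,\dots,f_k$. Let $S$ consist of $s$, the assumptions $z,z'$ for all bits $z$ of $x^1,\dots,x^k$, and their contraries. Then $S$ is a $k$-splitting whose vulnerabilities are the flags, and $stb(D)|_{U_S}=\Sigma_k(\mathcal P,\mathcal N)$.

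By (3.) and Proposition 1, this family has a polynomial-size cover with $t<\lceil\log(k+1)\rceil$ fresh assumptions. Then $2^t\le k$, so Proposition 2 yields a polynomial-size circuit separating $\mathcal P$ from $\mathcal N$. Feeding it the literals of $x$ gives the interpolant. ∎

So unless polynomial interpolation holds, the number in Theorem 2 is exactly optimal for polynomial-size rewritings, for every fixed $k$ and even on instances of height 1. Proving this unconditionally for any one $k$ would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 6 Relating ABA and SETAF Rewritings

An ABAF can be split before or after it is instantiated. We now show that the choice affects the number of fresh assumptions. We regard a SETAF as an ABAF with distinct contraries and one rule $\overline a\gets T$ for each attack $(T,a)$. In an AF, all tails $T$ are singletons.

By Proposition 1, the bottom of any $V$-rewriting of the framework $D_k$ of Example 1 covers $2^V$.

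**Proposition 3.** *Let $|V|=k\geq 1$, and let $B$ cover $2^V$ with $t$ fresh arguments.*

1. *If $B$ is an AF, then $t\ge k$.*
2. *If $B$ is a SETAF with $n$ attacks, then $t\ge k/(2\lceil\log n\rceil+4)-2$.*

The instantiation of $D_k$ is an AF. So the $k$ arguments that Baumann et al. (2012) add to the bottom are necessary in the worst case. A SETAF that matches the logarithmic bound of Theorem 2 needs $2^{\Omega(k/\log k)}$ attacks, whereas an ABAF needs size only $O(k\log(k+1))$. The small size of our construction relies on intermediate sentences, which instantiation removes.

## 7 Related Work

The closest work is parametrised splitting for AFs (Baumann et al. 2012) and for ABAFs (Buraglio, Dvořák and Woltran 2026). Both add one fresh element per vulnerability to the bottom. Ji et al. (2015) split logic programs at arbitrary sets of atoms by introducing new atoms. Berthold et al. (2026) split frameworks with collective attacks and supports, using auxiliary arguments for undecidedness and for constraints. These papers give particular constructions. We are not aware of earlier work that determines the minimum number of fresh assumptions over all constructions, or its effect on size.

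The case $t=0$ of Lemma 2 is known: SETAFs realise every nonempty antichain under stable semantics (Dvořák, Fandinno and Woltran 2019). Baumann et al. (2014) study what AFs can express without auxiliary arguments. The tags of Lemma 2 adapt Berger's (1961) codes, and Example 2 is such a code. Theorem 1 is an analogue of Markov's (1958) theorem, which determines the number of NOT gates needed for a Boolean function from its behaviour along chains.

Theorem 3 resembles a result of Jukna (2004), who exhibits a multi-output monotone function that needs $\log n-O(\log\log n)$ negations for polynomial size. That result concerns acyclic circuits computing a prescribed function. In a cover, fresh assumptions may depend on each other cyclically, may be guessed, and may produce unwanted extensions. Proposition 2 allows for all three.

Several proof ideas come from complexity theory. Rossman (2015) used correlation bounds for monotone circuits against circuits with few negations. Step 2 of Proposition 2 is the standard minimax and sampling argument (see Goldmann, Håstad and Razborov 1992). The principle that a small saving on many instances yields circuits for a single instance appears in work on bounded queries (Amir, Beigel and Gasarch 2003). Proposition 3(2) applies the coding argument of Paturi, Pudlák and Zane (1999).

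## 8 Conclusion and Future Work

We have determined how many fresh assumptions are needed to split a flat ABAF under stable semantics. Without a size bound, the number is the logarithm of the height, rounded up. With polynomial size, $\lceil\log(k+1)\rceil$ suffice for a $k$-splitting. Even at height 1, this is optimal up to $O(\log\log k)$ unconditionally, and exactly optimal for each fixed $k$ unless polynomial interpolation holds.

These results concern representation. Our bottom has as many stable extensions as the existing one, and we make no claim about the running time of solvers. That question calls for experiments.

The restriction to stable semantics matters for Lemma 3. A three-valued analogue would need, for every $Y\subseteq V$, an extension that accepts nothing in $V$ and attacks exactly the members of $Y$ within $V$. These would be $2^k$ distinct subsets of $H$, which forces $|H|\ge k$. The exact number of fresh assumptions needed by rewritings under complete and preferred semantics remains open.

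## A Omitted Proofs

**Proof of Observation 1.** A gate $g=x\wedge y$ becomes the rule $g\gets x,y$. A gate $g=x\vee y$ becomes the rules $g\gets x$ and $g\gets y$. The constant 1 is a fact, and the constant 0 is a sentence without rules.

To define $\mathit{full}_D$ and $\mathit{clash}_D$, add to the rules of $D$ those for $\bigwedge_a(a\vee\overline a)$ and $\bigvee_a(a\wedge\overline a)$. Forward chaining stabilises after at most $|\mathcal L|$ rounds, and each round is a monotone circuit of size $O(\|D\|)$. ∎

**Proof of Lemma 1.** The new sentences occur in no body, so the derivability of old sentences is unchanged. Let $a\in G$.

If $a\in E$, then $a^*$ is derived iff $\overline a$ or $q$ is. So $E$ is now stable at $a$ iff it was before and $q$ is not derived.

If $a\notin E$, then $a$ is not derived, by flatness. Hence $a^*$ is derived iff both $\overline a$ and $p$ are. So $E$ is now stable at $a$ iff it was before and $p$ is derived. ∎

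**Proof of Lemma 4.** Stability at $z$ and $z'$ says that exactly one of them is accepted. Push the negations of $C$ to the inputs, which at most doubles its size, and replace each $\neg z$ by $z'$. Write the resulting monotone circuit as rules with output $o$. Add one further assumption $e$, with rules $\overline e\gets e$ and $\overline e\gets o$. A set is stable at $e$ iff it omits $e$ and derives $o$. ∎

**Proof of Proposition 3.** (1.) Some stable extension contains $V$, so there is no attack within $V$. For $b\in V$, take a stable extension whose restriction to $V$ is $V\setminus\{b\}$. It contains an attacker of $b$. This attacker is fresh and attacks no other member of $V$. So these $k$ attackers are distinct.

(2.) We have $n\geq1$, since some stable extension omits a member of $V$. Let $r=\lceil\log n\rceil+1$, and call a tail $T$ *wide* if $|T\cap V|>r$. Call $X\subseteq V$ *good* if $|X|\le k/2$ and $T\cap V\not\subseteq X$ for every wide tail $T$. There are at least $2^{k-1}-n2^{k-r-1}\ge2^{k-2}$ good sets.

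Fix $\tau\subseteq H$, and generate a subset $M$ of $V$ as follows. Start with $M=\emptyset$ and process $V$ in uniformly random order. Skip $b$ if $M\cup\tau$ attacks $b$. Otherwise add $b$ to $M$ with probability $1/2$.

Let $X$ be good with $X\cup\tau$ stable. For each $b\in V\setminus X$, fix an attack $(T_b,b)$ with $T_b\subseteq X\cup\tau$. Its tail is not wide, so $b$ comes after all of $T_b\cap V$ with probability at least $1/(r+1)$. Let $F$ be the number of $b\in V\setminus X$ for which this happens. Then $\mathbb EF\ge k/(2r+2)$.

Fix the order. As long as the process agrees with $X$, it skips these $F$ arguments and skips no member of $X$. So it outputs $X$ with probability at least $2^{F-k}$. By Jensen's inequality, the overall probability of $X$ is at least $2^{k/(2r+2)-k}$.

Each $\tau$ therefore serves at most $2^{k-k/(2r+2)}$ good sets. Every good set is served by some $\tau$, so $2^{t+k-k/(2r+2)}\ge2^{k-2}$, which is the claim. ∎
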